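# TRAJECTORY-OPTIMAL STOCHASTIC ALGORITHMS FOR CONTINUAL FINITE-SUM MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks which sequences of saddle points are expensive to compute in continual finite-sum minimax optimization. The task is to approximate the saddle point $z_i^*$ of every prefix average of a stream of smooth strongly-convex-strongly-concave functions. We show that the cost is governed by the packing numbers of the visited points, whereas two trajectories with identical step lengths can cost $\tilde\Theta(n)$ and $\tilde\Theta(n^2)$ oracle calls. We propose a method whose complexity is an explicit function of these packing numbers and which needs no prior knowledge of them. For bounded condition number, it is optimal up to logarithmic factors around every trajectory and in every dimension. This holds even against algorithms that are told all saddle points to within a constant multiple of the target error. For a wide range of large condition numbers, our bound is tight on a $\sqrt2$-distorted copy of every trajectory, and we prove that some distortion is necessary.

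## 1 INTRODUCTION

When a robust or adversarial model is trained on a growing data set, each new component $f_i$ defines a new problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g_i(x,y):=\frac1i\sum_{j=1}^i f_j(x,y),\qquad i=1,\dots,n. \tag{1}$$

Here each $f_j$ is $\mu$-strongly-convex-strongly-concave (SCSC), $L$-smooth and $G$-Lipschitz. At stage $i$, the learner must return a point within root-mean-square distance $\delta=\sqrt{\epsilon/\mu}$ of the saddle point $z_i^*$. Cost is measured in calls to an incremental first-order oracle (IFO). We write $\kappa=L/\mu$ and $K=G/\sqrt{\mu\epsilon}$.

Mavrothalassitis et al. (2024) introduced the minimization version of this problem. Anonymous (n.d.) formulated Problem (1) and proposed the CSVRG and CSVRE methods. These methods keep one snapshot and replace it on a fixed schedule, which is derived from the worst-case drift $\|z_i^*-z_{i-1}^*\|=\mathcal O(G/(\mu i))$. Their cost is the same whether the saddle points settle down, oscillate, or keep entering new regions. This leads to our question.

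> *Given a particular trajectory $\mathbf z^*=(z_1^*,\dots,z_n^*)$, how many IFO calls does it cost, and can a single algorithm pay that price on every trajectory?*

Let $\mathcal N_m(\mathbf z^*,r)$ be the largest number of points among $\{z_i^*:m\le i<2m\}$ that are pairwise at distance at least $r$. Our answer is expressed through

$$\Phi_\kappa(\mathbf z^*)=\max_{m\in[n]}\ \max_{\delta\le r\le G/\mu}\ \mathcal N_m(\mathbf z^*,r)\cdot\min\left\{m,\ \frac{\min\{\kappa\mu r,G\}^2}{\mu\epsilon}\right\}. \tag{2}$$

The second factor is the number of samples needed to transfer an accurate gradient estimate over a distance $r$. The first factor charges this price once per region, however often the region is revisited.

Our continual snapshot tree (CST) method makes $\tilde{\mathcal O}(\Phi_\kappa+\kappa^2\min\{n,K\})$ IFO calls. Conversely, $\Omega(\Phi_1)$ calls are necessary in an $\mathcal O(\delta)$-neighborhood of every trajectory. These bounds match up to logarithmic factors when $\kappa=\mathcal O(1)$.

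For $\kappa\le\min\{\sqrt n,K\}$, both terms of the upper bound are necessary once the trajectory may be distorted by a factor $\sqrt2$. Without distortion this is false, because a straight trajectory can be polynomially cheaper than a zigzag with comparable pairwise distances. Table 1 summarizes the results.

Table 1: IFO complexity of Problem (1), omitting logarithmic factors.

| METHODS | IFO COMPLEXITY | REFERENCE |
|---|---|---|
| L-SVRE at every stage | $n^2+n^{3/2}\kappa$ | Alacaoglu & Malitsky (2022) |
| CSVRE | $\kappa K+n\kappa^2+n(\kappa K)^{2/3}$ | Anonymous (n.d.) |
| CST | $\Phi_\kappa+\kappa^2\min\{n,K\}$ | Theorem 5.3 |
| Lower bound, every trajectory | $\Phi_1$ | Theorem 5.4 |
| Lower bound up to distortion, $\kappa\le\min\{\sqrt n,K\}$ | $\Phi_\kappa+\kappa^2\min\{n,K\}$ | Theorem 6.1 |

**Paper Organization** Section 2 discusses earlier work, and Section 3 defines the complexity of a trajectory. Section 4 describes CST, and Section 5 states its guarantee and the matching lower bound. Section 6 treats large condition numbers. Section 7 gives examples, and Section 8 concludes.

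## 2 RELATED WORK

This section reviews the closest results and the origins of our tools.

### 2.1 CONTINUAL AND FINITE-SUM OPTIMIZATION

The snapshot estimator of Johnson & Zhang (2013) was extended to saddle problems by Palaniappan & Bach (2016) and Alacaoglu & Malitsky (2022). Lower bounds for a single finite sum appear in Woodworth & Srebro (2016) and Han et al. (2024).

For the continual problem, Mavrothalassitis et al. (2024) and Anonymous (n.d.) obtain the leading term $\tilde{\mathcal O}(n\epsilon^{-1/3})$. The former also rule out $\mathcal O(n\epsilon^{-a})$ with $a<1/4$ for a class of span methods. These are worst-case statements. Trajectory-dependent guarantees for moving optima usually involve path length (Zinkevich, 2003), which does not determine the complexity of Problem (1).

### 2.2 MULTILEVEL METHODS AND LOCAL COMPLEXITY

Our estimator uses the multilevel Monte Carlo idea for parametric integration (Heinrich & Sindambiwe, 1999; Heinrich, 2001). Lower bounds from disjoint bumps with random signs are also standard in that literature. There the parameter domain is given in advance. Here it is the unknown solution set, and the sum grows while this set is being discovered.

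We organize snapshots in the manner of a cover tree (Beygelzimer et al., 2006) and amplify confidence with the selection rule of Nemirovski & Yudin (1983). Our benchmark is in the spirit of the local minimax complexity of Zhu et al. (2016). Bachoc et al. (2021) characterize zeroth-order Lipschitz optimization instance by instance through packing numbers. To our knowledge, no such characterization has been given for continual optimization.

## 3 NOTATIONS AND ASSUMPTIONS

We write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$, $h_j=(\nabla_xf_j,-\nabla_yf_j)$ and $F_i=\frac1i\sum_{j\le i}h_j$. At stage $i$, an IFO call returns $f_j(z)$ and $h_j(z)$ for a chosen point $z$ and index $j\le i$.

**Assumption 3.1.** *An instance with parameters $(\mu,L,G)$ consists of convex compact sets $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$, and functions $f_1,\dots,f_n$. Each $f_j$ is $\mu$-SCSC and $L$-smooth on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, and $\|h_j\|\le G$ on $\mathcal Z$.*

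**Definition 3.2.** *An algorithm is accurate on an instance if its outputs satisfy $\mathbb E[\mu\|\hat z_i-z_i^*\|^2]\le\epsilon$ for all $i\in[n]$.*

Replacing $f_j(z)$ by $(\mu/G^2)f_j(Gz/\mu)$ and $\epsilon$ by $\mu\epsilon/G^2$ preserves $\kappa$, $K$ and $\Phi_\kappa$. From now on we therefore take $\mu=G=1$, so that $L=\kappa$ and $\delta=1/K$. We assume $K\ge C_0$, where $C_0$ is an absolute constant fixed in Appendix C. The notation $\tilde{\mathcal O}$ hides powers of $\log(nK)$.

**Definition 3.3.** *A sequence $\mathbf p=(p_1,\dots,p_n)$ is admissible if $\|p_i\|\le1$ and $\|p_i-p_{i-1}\|\le1/i$ for all $i$. We define $\mathcal N_m(\mathbf p,r)$ and $\Phi_\kappa(\mathbf p)$ as in (2), using the window $W_m=\{i\in[n]:m\le i<2m\}$, and set*

$$\Psi_\kappa(\mathbf p)=\Phi_\kappa(\mathbf p)+\kappa^2\min\{n,K\}.$$

By Lemma A.2, the trajectory of every instance is admissible after a translation. An admissible sequence has length at most one in each window, so

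$$\mathcal N_m(\mathbf p,r)\le\min\{m,1+1/r\}. \tag{3}$$

An algorithm that is told the exact trajectory needs no oracle calls. We therefore specify the trajectory only up to a constant multiple of the target error.

**Definition 3.4.** *The tube of a sequence $\mathbf q$ is the set of instances with parameters $(1,3\kappa,12)$ such that $\|z_i^*-q_i\|\le C_0\delta$ for all $i$. The local complexity $\mathcal C_\kappa(\mathbf q)$ is the infimum, over randomized algorithms accurate on the whole tube, of the worst-case expected number of IFO calls on the tube.*

Such an algorithm may depend on $\mathbf q$, obeys no span condition, and may fail outside the tube. The factors $3$ and $12$ leave room to perturb an instance.

## 4 METHODOLOGY

In this section, we replace the schedule of snapshots in time by a hierarchy of snapshots in space. For a failure probability $\zeta\in(0,1)$, set

$$H=\lceil\log_2K\rceil,\qquad r_\ell=2^{-\ell},\qquad \eta=\frac{\delta}{400(H+1)},\qquad \lambda=\left\lceil\ln\frac{3n(H+1)}{\zeta}\right\rceil .$$

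### 4.1 THE SNAPSHOT TREE

A new tree is built in each window $W_m$ with $m$ a power of two. Its root is an arbitrary point $w_0\in\mathcal Z$ and has level $0$. A snapshot $w\in\mathcal Z$ of level $\ell\in[H]$ has a parent $\pi(w)$ of level $\ell-1$, with $\|w-\pi(w)\|\le3r_\ell$. Define

$$d_j^w=h_j(w)-h_j(\pi(w)),\qquad d_j^{w_0}=h_j(w_0).$$

At level $\ell$, these vectors have norm at most $B_\ell=\min\{3\kappa r_\ell,2\}$.

A snapshot of level $\ell$ divides the indices $1,2,\dots$ into consecutive blocks of length

$$s_\ell=\max\left\{1,\left\lfloor\frac{m\eta^2}{64\lambda B_\ell^2}\right\rfloor\right\}.$$

It keeps a running sum $D_w$, initially zero. To *process* a block, it draws a fresh uniform index $j$ from the block and adds $s_\ell d_j^w$ to $D_w$. A snapshot processes all complete blocks when it is created, and each later block when that block's last component arrives. At stage $i$, we estimate $F_i(w)$ by

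$$\tilde\nabla_i(w)=\frac1i\sum_{w'}D_{w'}, \tag{4}$$

where $w'$ ranges over $w$ and its ancestors. A snapshot close to its parent thus reads only a small fraction of the components.

### 4.2 THE ALGORITHM

To solve a stage, CST descends through the levels. Each snapshot provides enough variance reduction to locate $z_i^*$ on the next finer scale. A new snapshot is created only if none is already stored nearby.

**Algorithm 1: Continual Snapshot Tree (CST)**

For $i=1,\dots,n$:

1. If $i$ is a power of two, set $m\leftarrow i$, discard the tree, and create the root $w_0$.
2. Let every snapshot process its newly completed blocks.
3. If $i>m$ and $i-\mathrm{prev}\le\delta i/4$, output $\hat z_i=\hat z_{i-1}$ and go to the next stage.
4. Otherwise, call $i$ a *checkpoint*, and set $\mathrm{prev}\leftarrow i$ and $w\leftarrow w_0$.
5. For $\ell=0,\dots,H-1$:
   - Compute $z\leftarrow\mathrm{Locate}(w,\tilde\nabla_i(w))$.
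   - If a snapshot of level $\ell+1$ lies within $3r_\ell/8$ of $z$, let $w$ be such a snapshot.
   - Otherwise, create a snapshot of level $\ell+1$ at $z$ with parent $w$, and let $w$ be the new snapshot.
6. Output $\hat z_i=\mathrm{Locate}(w,\tilde\nabla_i(w))$.

**Algorithm 2: $\mathrm{Locate}(w,\tilde\nabla)$ at stage $i$**

1. Set $\gamma=10^{-5}/\kappa^2$ and $T=\lceil20/\gamma\rceil$.
2. Starting from $z^0=w$, perform $8\lambda$ independent runs of $T$ steps of

$$z^{t+1}=\Pi_{\mathcal Z}\Big(z^t-\gamma\big(h_{j_t}(z^t)-h_{j_t}(w)+\tilde\nabla\big)\Big),\qquad j_t\sim\mathrm{Unif}([i]). \tag{5}$$

3. For each endpoint, find the smallest ball centered there that contains more than half of the endpoints. Return the endpoint with the smallest such ball.

## 5 THEORETICAL ANALYSIS

In this section, we bound the cost of CST and compare it with the local complexity. The first lemma shows that a snapshot stays accurate throughout its window.

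**Lemma 5.1.** *Condition on the history before a snapshot $w$ of level $\ell$ draws its first index. With probability at least $1-2e^{-\lambda}$, we have $\|D_w-\sum_{j\le i}d_j^w\|\le m\eta$ at the current stage and all later stages $i\in W_m$. The total number of IFO calls made by $w$ is*

$$\mathcal O\Big(\lambda H^2\min\big\{m,K^2\min\{\kappa r_\ell,1\}^2\big\}\Big).$$

The second lemma controls one step of the descent.

**Lemma 5.2.** *If $\|w-z_i^*\|\le r$ and $\|\tilde\nabla-F_i(w)\|\le r/200$, then Algorithm 2 returns a point within $r/8$ of $z_i^*$ with probability at least $1-e^{-\lambda}$. It makes $\mathcal O(\lambda\kappa^2)$ IFO calls.*

The snapshots of each level are well separated and lie close to true saddle points. Counting them gives the upper bound.

**Theorem 5.3.** *Under Assumption 3.1, with probability at least $1-\zeta$, CST satisfies $\|\hat z_i-z_i^*\|\le\delta/2$ for all $i\in[n]$ and makes*

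$$\mathcal O\big(\lambda H^3\log(2n)\,\Psi_\kappa(\mathbf z^*)\big)$$

*IFO calls. This remains true if each component is chosen after seeing the earlier outputs. With $\zeta=\delta^2/2$, CST is accurate on every fixed instance and has expected cost $\tilde{\mathcal O}(\Psi_\kappa(\mathbf z^*))$.*

The lower bound applies to each admissible sequence separately.

**Theorem 5.4.** *For all $d_x,d_y\ge1$, all $\kappa\ge1$, and every admissible sequence $\mathbf p$ in $\mathbb R^{d_x}\times\mathbb R^{d_y}$,*

$$\mathcal C_\kappa(\mathbf p)=\Omega(\Phi_1(\mathbf p)).$$

*The implied constant is absolute. The bound holds even if all $n$ components can be queried from the start.*

Together, the two theorems answer our question for bounded condition number.

**Corollary 5.5.** *Every admissible $\mathbf p$ satisfies*

$$\Omega(\Phi_1(\mathbf p))\le\mathcal C_\kappa(\mathbf p)\le\tilde{\mathcal O}(\kappa^2\Phi_1(\mathbf p)).$$

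*On every instance, the expected cost of CST is at most $\tilde{\mathcal O}(\kappa^2)$ times the local complexity of that instance's own trajectory.*

Thus, for $\kappa=\mathcal O(1)$, knowing every answer in advance to within $C_0\delta$ saves only logarithmic factors. The order in which the points of a window are visited is equally immaterial.

## 6 EXTENSION TO THE ILL-CONDITIONED SETTING

This section studies the dependence on $\kappa$. We call a sequence $\mathbf q$, possibly of larger dimension, a *copy* of $\mathbf p$ if

$$\|p_i-p_j\|\le\|q_i-q_j\|\le\sqrt2\,\|p_i-p_j\|\qquad\text{for all }i,j.$$

**Theorem 6.1.** *Let $1\le\kappa\le\min\{\sqrt n,K\}$ and let $\mathbf p$ be admissible. Every copy $\mathbf q$ of $\mathbf p$ satisfies $\mathcal C_\kappa(\mathbf q)=\tilde{\mathcal O}(\Psi_\kappa(\mathbf p))$, and some copy satisfies $\mathcal C_\kappa(\mathbf q)=\Omega(\Psi_\kappa(\mathbf p))$.*

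In this range, $\Psi_\kappa$ is therefore the best bound, up to logarithmic factors, that is insensitive to bounded distortion. The next result shows that the copy cannot always be $\mathbf p$ itself.

**Proposition 6.2.** *Let $n\ge2$ be a power of two, and let $p_i=(i/n)e$ for a unit vector $e$ in any dimension. Then*

$$\mathcal C_\kappa(\mathbf p)=\tilde{\mathcal O}\big(n+\sqrt{n\kappa}\,K+\kappa^2K\big).$$

*For $K=n$ and $\kappa=n^{1/3}$, this is $\tilde{\mathcal O}(n^{5/3})$, whereas some copy of $\mathbf p$ has local complexity $\Omega(n^{11/6})$.*

The hard copy exploits a bilinear coupling between the players and keeps turning into new directions. Along a straight line, monotonicity limits how far the operators deviate from affine maps, so the coupling can be interpolated.

## 7 EXAMPLES

In this section, we evaluate (2) for several kinds of streams. CST is not told which case it faces.

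**Corollary 7.1.** *The expected cost of CST is $\tilde{\mathcal O}(n+\kappa^2\min\{n,K\}+E)$, with the following values of $E$.*

- *(a) For every stream, $E=\min\{n^2,\sqrt n\,\kappa K\}$.*
- *(b) If $\|z_i^*-z_j^*\|\le(i-j)^\alpha/j$ whenever $j<i<2j$, for some $\alpha\in[3/4,1]$, then $E=n^{2-3/(2\alpha)}(\kappa K)^{1/\alpha}$.*
- *(c) If the components repeat with period $P\le n$, then $E=P^{2/5}(\kappa K)^{6/5}$.*

Since $\min\{n^2,\sqrt n\kappa K\}\le n(\kappa K)^{2/3}$, our guarantee is never worse than that of CSVRE, up to logarithmic factors. In case (c), the term $E$ is independent of $n$, although the saddle point may travel a constant distance in every window.

To see that speed does not determine the cost, take $\kappa=\mathcal O(1)$ and $K=n^{3/2}$, and compare

$$p_i=\frac in\,e\qquad\text{with}\qquad p_i'=\frac{i\bmod 2}{n}\,e.$$

Every step of either sequence has length $1/n$. Choosing $m=\lceil n/2\rceil$ and $r=1/n$ gives $\Phi_1(\mathbf p)=\Theta(n^2)$. The second sequence visits only two points, so $\Phi_1(\mathbf p')=\Theta(n)$. Their local complexities are $\tilde\Theta(n^2)$ and $\tilde\Theta(n)$.

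In this example $n^2=n\epsilon^{-1/3}$. Hence no guarantee $\tilde{\mathcal O}(n\epsilon^{-a})$ with $a<1/3$ can hold for all $n$ and $\epsilon$.

## 8 CONCLUSION

For bounded condition number, we determined the complexity of every trajectory of prefix saddle points up to logarithmic factors, and one algorithm attains it. For $\kappa\le\min\{\sqrt n,K\}$, the same algorithm is optimal over the bounded-distortion copies of every trajectory.

The complexity of an individual trajectory for large $\kappa$ remains open. By Proposition 6.2, it must involve finer geometric information than (2). CST also stores two vectors per snapshot, and we do not know how much of this memory is necessary.

## REFERENCES

- A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- Anonymous. Efficient stochastic algorithms for continual finite-sum minimax optimization. Manuscript, n.d.
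- F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
- A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.
- Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 2024.
- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 1999.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher. Efficient continual finite-sum minimization. *ICLR*, 2024.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
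- B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NeurIPS*, 2016.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- E. H. Zarantonello. Projections on convex sets in Hilbert space and spectral theory. *Contributions to Nonlinear Functional Analysis*, 1971.
- Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## APPENDIX

Section A collects standard facts. Section B analyzes CST, and Section C proves the lower bound for every trajectory. Section D treats large condition numbers, and Section E verifies the examples.

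## A ESTABLISHED RESULTS

Under Assumption 3.1, each $h_j$ is $L$-Lipschitz and $\mu$-strongly monotone. The saddle point satisfies $\langle F_i(z_i^*),z-z_i^*\rangle\ge0$ for all $z\in\mathcal Z$. Equivalently, $z_i^*=\Pi_{\mathcal Z}(z_i^*-\gamma F_i(z_i^*))$ for every $\gamma>0$.

**Lemma A.1** (Pinelis (1994), Theorem 3.5). *Let $(M_t)$ be a martingale in a Euclidean space with $M_0=0$ and $\|M_t-M_{t-1}\|\le a_t$ for constants $a_t$. Then*

$$\Pr\Big[\max_t\|M_t\|\ge\tau\Big]\le2\exp\Big(-\frac{\tau^2}{2\sum_ta_t^2}\Big).$$

The next lemma contains the usual sensitivity estimates. Part (iii) is a variant of Lemma B.1 of Anonymous (n.d.).

**Lemma A.2.** *Under Assumption 3.1, the following hold for $z\in\mathcal Z$ and stages $a<b$.*

- *(i) $\mu\|z-z_i^*\|\le\|F_i(z)\|\le G$.*
- *(ii) $\mu\|z_a^*-z_b^*\|\le\sup_{\mathcal Z}\|F_a-F_b\|$.*
- *(iii) $b\mu\|z_a^*-z_b^*\|^2\le\sum_{j\le b}\langle h_j(z_a^*)-h_j(z_b^*),z_a^*-z_b^*\rangle\le(b-a)G\|z_a^*-z_b^*\|$.*

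*Proof.* Strong monotonicity and the optimality of $z_i^*$ give

$$\mu\|z-z_i^*\|^2\le\langle F_i(z)-F_i(z_i^*),z-z_i^*\rangle\le\langle F_i(z),z-z_i^*\rangle,$$

which proves (i). Now take $i=b$ and $z=z_a^*$, and note that $\langle F_a(z_a^*),z_a^*-z_b^*\rangle\le0$. Subtracting this term from the right side proves (ii). Multiplying the display by $b$ and using $bF_b=aF_a+\sum_{a<j\le b}h_j$ proves (iii). ∎

## B CONVERGENCE ANALYSIS OF CST

### B.1 SUPPORTING LEMMAS

We first analyze iteration (5) when the snapshot gradient is inexact.

**Lemma B.1.** *Let $\gamma=c/\kappa^2$ with $0<c\le1/6$, and let $\varepsilon_w=\tilde\nabla-F_i(w)$. A run of (5) from $z^0=w$ satisfies*

$$\mathbb E\|z^T-z_i^*\|^2\le(e^{-\gamma T/2}+6c)\|w-z_i^*\|^2+4\|\varepsilon_w\|^2.$$

*Proof.* Write $R=\|w-z_i^*\|$ and $\Delta_t=\|z^t-z_i^*\|^2$. Let $v_t$ be the search direction in (5) minus $F_i(z_i^*)$. Then

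$$v_t=[h_{j_t}(z^t)-h_{j_t}(z_i^*)]+[h_{j_t}(z_i^*)-h_{j_t}(w)-F_i(z_i^*)+F_i(w)]+\varepsilon_w.$$

The second bracket is the centered version of a vector of norm at most $\kappa R$. Conditionally on $z^t$, we therefore have

$$\mathbb E\|v_t\|^2\le3(\kappa^2\Delta_t+\kappa^2R^2+\|\varepsilon_w\|^2),$$

$$\mathbb E\langle v_t,z^t-z_i^*\rangle\ge\Delta_t-\|\varepsilon_w\|\sqrt{\Delta_t}\ge\tfrac12(\Delta_t-\|\varepsilon_w\|^2).$$

The projection is nonexpansive, so $\Delta_{t+1}\le\|z^t-z_i^*-\gamma v_t\|^2$. Using $3\gamma\kappa^2\le1/2$, we obtain

$$\mathbb E\Delta_{t+1}\le(1-\gamma/2)\mathbb E\Delta_t+2\gamma\|\varepsilon_w\|^2+3c\gamma R^2.$$

Unrolling this recursion proves the claim. ∎

Next, we show that the bound of Theorem 5.3 is stable over a tube.

**Lemma B.2.** *Let $\mathbf q$ be a copy of an admissible $\mathbf p$, and consider an instance in the tube of $\mathbf q$. The quantity $\Psi$ of its trajectory, computed with parameters $(1,3\kappa,12)$, is $\mathcal O(\Psi_\kappa(\mathbf p))$.*

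*Proof.* The additive term changes by a constant factor. The scales in (2) now range over $[\delta,12]$.

If $r\ge4C_0\delta$, then $\|z_i^*-z_j^*\|\ge r$ implies $\|p_i-p_j\|\ge(r-2C_0\delta)/\sqrt2\ge r/12$. Hence $\mathcal N_m(\mathbf z^*,r)\le\mathcal N_m(\mathbf p,r/12)$, where $r/12\in[\delta,1]$. The corresponding second factors in (2) differ by a constant factor.

If $r<4C_0\delta$, the second factor is $\mathcal O(\kappa^2)$, and Lemma A.2(iii) gives $\mathcal N_m(\mathbf z^*,r)\le\min\{m,1+12K\}$. ∎

### B.2 PROOF OF LEMMA 5.1

*Proof.* Write $s=s_\ell$ and $B=B_\ell$, and note that $\eta\le B$. If $s=1$, the running sum is exact, so suppose $s>1$.

Each index is drawn after $w$ and all functions of its block have been fixed. The errors of successive blocks are therefore martingale differences, even for an adaptive stream. There are at most $2m/s$ of them, each of norm at most $2sB$. By Lemma A.1, their partial sums stay below $m\eta/2$ except with probability

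$$2\exp\Big(-\frac{m\eta^2}{64sB^2}\Big)\le2e^{-\lambda}.$$

The incomplete block contributes at most $sB\le m\eta^2/(64B)\le m\eta/2$.

For any value of $s$, the snapshot makes at most $4m/s\le\min\{4m,512\lambda B^2/\eta^2\}$ calls, which is the stated cost. ∎

### B.3 PROOF OF LEMMA 5.2

*Proof.* By Lemma B.1, each endpoint has mean squared error at most

$$(e^{-10}+6\cdot10^{-5}+10^{-4})r^2\le(r/48)^2.$$

Call an endpoint good if it lies within $r/24$ of $z_i^*$. By Markov's inequality, each endpoint is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the $8\lambda$ endpoints are good except with probability $e^{-\lambda}$.

In that event, the ball of every good endpoint has radius at most $r/12$. The selected ball is no larger, and it contains a good endpoint. Its center is thus within $r/12+r/24=r/8$ of $z_i^*$. The cost is at most $16\lambda T$. ∎

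### B.4 PROOF OF THEOREM 5.3

*Proof.* The algorithm creates at most $n(H+1)$ snapshots and calls Locate at most $n(H+1)$ times. By a union bound, with probability at least $1-\zeta$, all snapshots satisfy Lemma 5.1 and every call that meets the hypotheses of Lemma 5.2 satisfies its conclusion. We work on this event.

**Accuracy.** The exact sums corresponding to (4) telescope to $F_i(w)$. Since $i\ge m$ and $r_H>\delta/2$, every snapshot of level $\ell$ satisfies

$$\|\tilde\nabla_i(w)-F_i(w)\|\le(H+1)\eta=\delta/400\le r_\ell/200.$$

We show by induction that the level-$\ell$ snapshot used at a checkpoint $i$ lies within $r_\ell$ of $z_i^*$. For the root, this is Lemma A.2(i).

If the claim holds at level $\ell$, Locate returns a point $z$ within $r_\ell/8$ of $z_i^*$. The next snapshot is within $3r_\ell/8$ of $z$, and hence within $r_{\ell+1}$ of $z_i^*$. If it is new, its distance to its parent is at most $9r_\ell/8\le3r_{\ell+1}$, as Section 4.1 requires. Thus Lemma 5.1 applies to every snapshot created before the first failure, which is all the union bound needs.

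The output at a checkpoint has error at most $r_H/8\le\delta/8$. Until the next checkpoint, Lemma A.2(iii) adds at most $(i-\mathrm{prev})/i\le\delta/4$.

**Cost.** A window contains at most $J=\min\{m,1+4K\}$ checkpoints. Its calls to Locate therefore cost $\mathcal O(\lambda H\kappa^2J)$.

For $\ell\ge1$, the snapshots of level $\ell$ are more than $3r_\ell/4$ apart. Each lies within $r_\ell/4$ of the saddle point of the stage that created it. These saddle points are more than $r_\ell/4$ apart, so the level contains at most $\min\{J,\mathcal N_m(\mathbf z^*,r_\ell/4)\}$ snapshots. This bound also holds for the root level.

If $r_\ell\ge4\delta$, Lemma 5.1 and (2) bound the cost of the level by $\mathcal O(\lambda H^2\Phi_\kappa)$. Otherwise, its cost is $\mathcal O(\lambda H^2\kappa^2J)$. Summing over levels and windows proves the bound.

**Expectations.** Take $\zeta=\delta^2/2$. The error never exceeds one, so the mean squared error is at most $\delta^2/4+\zeta\le\delta^2$.

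On every run, a level has at most $1+4K$ snapshots. Each costs $\mathcal O(\lambda H^2\min\{m,K^2\})=\mathcal O(\lambda H^2\Phi_\kappa)$. A failed run thus costs at most $\mathcal O(K)$ times the stated bound, and $\zeta K\le1$. ∎

## C THE LOWER BOUND FOR EVERY TRAJECTORY

### C.1 SUPPORTING CONSTRUCTIONS

**Centers.** For an admissible $\mathbf p$, let $c_j=(c_j^x,c_j^y)=jp_j-(j-1)p_{j-1}$, with $c_1=p_1$. Then $\|c_j\|\le2$ and $\frac1i\sum_{j\le i}c_j=p_i$.

**Groups.** Given $m\in[n]$ and an integer $1\le k\le\lceil m/2\rceil$, put $b=\lfloor\lceil m/2\rceil/k\rfloor$. Form $k$ consecutive groups of $b$ indices, starting at $\lfloor m/2\rfloor+1$. All groups have arrived by stage $m$, and

$$\frac bi\le\frac1k\quad\text{for }i>\lfloor m/2\rfloor,\qquad\qquad\frac bi\ge\frac1{8k}\quad\text{for }i\in W_m. \tag{6}$$

**Bumps.** Fix a smooth function $\chi$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/5,\infty)$. Let $e_1$ be the first coordinate vector of the $x$-space, and put

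$$\phi(z)=c_0\langle e_1,z\rangle\chi(\|z\|^2).$$

Its Hessian is $c_0[2\chi'(e_1z^\top+ze_1^\top+\langle e_1,z\rangle I)+4\chi''\langle e_1,z\rangle zz^\top]$. We choose an absolute $c_0\in(0,1/4]$ for which this matrix has norm at most one in every dimension. Then $\|\nabla\phi\|\le1/2$, because every point lies within $1/2$ of a zero of $\nabla\phi$. We set $C_0=384/c_0$.

### C.2 PROOF OF THEOREM 5.4

*Proof.* By (3), the terms of $\Phi_1(\mathbf p)$ with $r<C_0\delta$ are $\mathcal O(\min\{m,K\})$. They are dominated, up to a constant, by the term with $r=1$. It therefore suffices to fix $m$ and $r\in[C_0\delta,1]$.

Let $N=\mathcal N_m(\mathbf p,r)$, and choose stages $i_1,\dots,i_N\in W_m$ whose points are pairwise at distance at least $r$. Set

$$k=\left\lfloor\min\left\{\lceil m/2\rceil,\frac{r^2}{C_0^2\delta^2}\right\}\right\rfloor\ge1,\qquad\rho=C_0\delta\sqrt k\le r.$$

We prove that $Nk/9$ calls are necessary in expectation. This suffices, since $k=\Omega(\min\{m,K^2r^2\})$.

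**The instances.** The functions $\phi_\nu(z)=\rho^2\phi((z-p_{i_\nu})/\rho)$, for $\nu\in[N]$, have disjoint supports.

Draw a table $\xi\in\{\pm1\}^{k\times N}$ with independent columns. Each column is uniform, conditioned on all its partial sums having absolute value at most $2\sqrt k$. By Kolmogorov's inequality, this condition has probability at least $3/4$.

Let $\mathcal X$ and $\mathcal Y$ be the centered balls of radius $2$. For $j$ in group $l$, define

$$f_j(z)=\|x-c_j^x\|^2-\|y-c_j^y\|^2+\sum_{\nu=1}^N\xi_{l\nu}\phi_\nu(z).$$

For all other $j$, omit the last sum. This sum has Hessian norm at most one, so $f_j$ is $1$-SCSC and $3$-smooth. On $\mathcal Z$, the gradient norm is at most $2(2\sqrt2+2)+1/2<12$.

**The saddle points.** The quadratic parts contribute zero to $F_i(p_i)$. The coefficient of $\phi_\nu$ in $\sum_{j\le i}f_j$ is $b$ times a convex combination of two adjacent partial sums of column $\nu$. By Lemma A.2(i) and (6),

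$$\|z_i^*-p_i\|\le\|F_i(p_i)\|\le\frac1k\cdot2\sqrt k\cdot\frac\rho2=C_0\delta.$$

Every instance thus lies in the tube of $\mathbf p$.

Let $S_\nu=\sum_l\xi_{l\nu}$. Within distance $\rho/4$ of $p_{i_\nu}$, we have

$$F_{i_\nu}(z)=2(z-p_{i_\nu})+(b/i_\nu)c_0\rho S_\nu e_1.$$

The zero of this expression lies in that ball and is feasible. Hence

$$z_{i_\nu}^*=p_{i_\nu}-\sigma_\nu S_\nu e_1,\qquad\sigma_\nu=\frac{bc_0\rho}{2i_\nu}\ge\frac{24\delta}{\sqrt k}.$$

An accurate algorithm has error at most $3\delta$ with probability at least $8/9$. With that probability, the estimate $\hat S_\nu=\langle e_1,p_{i_\nu}-\hat z_{i_\nu}\rangle/\sigma_\nu$ satisfies $|\hat S_\nu-S_\nu|\le\sqrt k/8$.

**Counting calls.** An IFO reply depends on at most one entry of $\xi$, whose position is determined by the query. We reveal this entry to the algorithm. Let $\mathcal E_\nu$ be the event that the algorithm finishes having read at most $k/2$ entries of column $\nu$, and that $|\hat S_\nu-S_\nu|\le\sqrt k/8$.

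First suppose that column $\nu$ is uniform without conditioning. Given a transcript with at most $k/2$ entries of that column read, its $t\ge k/2$ unread entries are independent uniform signs. Their sum lies on a lattice of spacing two, and each value has probability at most $\min\{1/2,t^{-1/2}\}$.

An interval of length $\sqrt k/4$ contains at most one lattice point if $\sqrt k<8$, and at most $\sqrt k/4$ lattice points otherwise. In both cases, $\Pr[\mathcal E_\nu]\le1/2$.

Restoring the conditioning gives $\Pr[\mathcal E_\nu]\le2/3$. The algorithm therefore reads more than $k/2$ entries of column $\nu$ with probability at least $8/9-2/3=2/9$. Summing over $\nu$ gives an expected cost of at least $Nk/9$, so some fixed table is at least this costly. The argument places no restriction on when components are queried. ∎

### C.3 PROOF OF COROLLARY 5.5

*Proof.* We have $\Phi_\kappa\le\kappa^2\Phi_1$. Taking $m=n$ and $r=1$ also gives $\Phi_1\ge\min\{n,K^2\}$. Thus $\Psi_\kappa\le2\kappa^2\Phi_1$. The claims follow from Theorems 5.3 and 5.4 and Lemma B.2 with $\mathbf q=\mathbf p$. ∎

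## D ANALYSIS OF THE ILL-CONDITIONED SETTING

### D.1 SUPPORTING LEMMAS

The first lemma hides $k$ orthogonal matrices in the coupling between the players.

**Lemma D.1.** *Let $\mathbf p$ be admissible and $m\in[n]$. Let $k$ be an integer with $1\le k\le\lceil m/2\rceil$ and $32\delta\sqrt k\le1$. Set $\Lambda=\min\{\kappa,\sqrt k\}$ and $\rho=32\delta\sqrt k/\Lambda$. Suppose $\beta_1,\dots,\beta_n\in\mathbb R^N$ satisfy $\|\beta_i\|\le\rho$ and $\|\beta_i-\beta_{i-1}\|\le1/i$, and that $\beta_{i_\nu}=\rho e_\nu$ for stages $i_1,\dots,i_N\in W_m$.*

*Then there is a family of instances with parameters $(1,3\kappa,12)$ whose saddle points lie within $32\delta$ of $(p_i,\beta_i,0)$. Every algorithm accurate on this family has expected cost at least $3kN/8$ on one of its members.*

*Proof.* We use the centers and groups of Section C.1, and keep $x$ and $y$ in balls of radius $2$. Add a minimizing variable $u\in\mathbb R^N$ and a maximizing variable $v=(v_1,\dots,v_k)\in(\mathbb R^N)^k$, constrained by $\|u\|,\|v\|\le\rho$.

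Let $\beta_j'=j\beta_j-(j-1)\beta_{j-1}$, and draw independent Haar orthogonal matrices $A_1,\dots,A_k\in\mathbb R^{N\times N}$. For $j$ in group $l$, define

$$f_j=\tfrac12\|x-c_j^x\|^2-\tfrac12\|y-c_j^y\|^2+\tfrac12\|u-\beta_j'\|^2-\tfrac12\|v\|^2+\Lambda\langle v_l,A_lu\rangle.$$

For all other $j$, omit the last term. Each $f_j$ is $1$-SCSC and $(1+\Lambda)$-smooth. Since $\rho\le\Lambda\rho\le1$ and $\|\beta_j'\|\le2$, its gradient norm on the feasible set is at most $(2\sqrt2+2)+4+2<12$.

Let $\omega_l$ be the fraction of the first $i$ components that belong to group $l$. By (6), $\omega_l\le1/k$, so $\Lambda\|\omega\|\le1$. The unconstrained saddle point of stage $i$ is

$$(x,y)=p_i,\qquad u=\frac{\beta_i}{1+\Lambda^2\|\omega\|^2},\qquad v_l=\Lambda\omega_lA_lu,$$

and it is feasible. By Lemma A.2(i), its distance from $(p_i,\beta_i,0)$ is at most $\Lambda\|\omega\|\rho\le32\delta$.

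At stage $i_\nu$, all $\omega_l$ are equal and at least $1/(8k)$. Hence $v_l=\sigma_\nu A_le_\nu$ for a known number

$$\sigma_\nu\ge\frac{\Lambda\rho}{16k}=\frac{2\delta}{\sqrt k}.$$

Dividing the $v$-part of the output by $\sigma_\nu$ estimates the $\nu$-th column of every $A_l$. An accurate algorithm thus yields matrices $\hat A_l$ with

$$\sum_{l=1}^k\mathbb E\|\hat A_l-A_l\|_F^2\le kN/4. \tag{7}$$

A call to group $l$ reveals at most $A_lu$ and $A_l^\top v_l$. After $Q_l$ such calls, $A_l$ is known on the span $U_l$ of these vectors $u$ and $A_l^\top v_l$. This span has dimension at most $2Q_l$.

Conditioning a Haar matrix on the image or preimage of a vector gives the uniform law on the orthogonal matrices consistent with that answer. By induction over the calls, $A_l$ is therefore conditionally uniform among the orthogonal matrices with its known action on $U_l$.

Let $P_l$ be the projection onto $U_l^\perp$. The conditional law is invariant under $A_l\mapsto A_l(I-2P_l)$, so $A_lP_l$ has conditional mean zero. It follows that

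$$\mathbb E\|\hat A_l-A_l\|_F^2\ge\mathbb E\|(\hat A_l-A_l)P_l\|_F^2\ge\mathbb E\|A_lP_l\|_F^2\ge N-2\,\mathbb EQ_l.$$

Comparing with (7) gives $\sum_l\mathbb EQ_l\ge3kN/8$. ∎

The second lemma bounds second differences of a monotone operator. It is in the spirit of the inequality of Zarantonello (1971) for nonexpansive maps.

**Lemma D.2.** *If $h$ is monotone and $L$-Lipschitz on a Euclidean space, then*

$$\Big\|h\Big(\frac{z+z'}2\Big)-\frac{h(z)+h(z')}2\Big\|^2\le L\langle h(z')-h(z),z'-z\rangle.$$

*Proof.* Let $d$ be the vector on the left, $c=(z+z')/2$ and $g=(z'-z)/2$. For any $v$, monotonicity gives

$$\langle h(z')-h(c+v),g-v\rangle\ge0,\qquad\langle h(c+v)-h(z),g+v\rangle\ge0.$$

Adding these and using $\|h(c+v)-h(c)\|\le L\|v\|$ yields

$$\langle h(z')-h(z),g\rangle\ge-2\langle d,v\rangle-2L\|v\|^2.$$

The choice $v=-d/(2L)$ proves the claim. ∎

### D.2 PROOF OF THEOREM 6.1

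*Proof.* The upper bound follows from Theorem 5.3 and Lemma B.2. For the lower bound, we construct two copies and take the harder one.

**The additive term.** Take $m=\lceil n/2\rceil$ and

$$k=\lfloor\min\{\kappa^2,\lceil m/2\rceil,K^2/1024\}\rfloor=\Omega(\kappa^2).$$

Then $\rho=32\delta$ in Lemma D.1. Set $s=\lceil2\rho n\rceil$, $N=\lceil m/s\rceil=\Omega(\min\{n,K\})$ and $i_\nu=m+(\nu-1)s$.

Define $\beta_{i_\nu}=\rho e_\nu$, interpolate linearly between these stages, and keep $\beta_i$ constant before $i_1$ and after $i_N$. Each step has length at most $\sqrt2\rho/s\le1/n$.

The saddle points in Lemma D.1 lie within $64\delta\le C_0\delta$ of $q_i=(p_i,0,0)$. This copy therefore has local complexity $\Omega(\kappa^2\min\{n,K\})$. By (3), this bound also dominates every term of $\Phi_\kappa(\mathbf p)$ with $r<64\delta$.

**The packing term.** Fix $m$ and $r\in[64\delta,1]$. Choose $N=\mathcal N_m(\mathbf p,r)$ separated stages $i_\nu\in W_m$, and take

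$$k=\left\lfloor\min\left\{\lceil m/2\rceil,\Big(\frac{\min\{\kappa r,1\}}{64\delta}\Big)^2\right\}\right\rfloor\ge1.$$

Then $32\delta\sqrt k\le1$ and $\rho=32\delta\max\{1,\sqrt k/\kappa\}\le r/2$. Define

$$\beta(p)=\big(\max\{0,\rho-\|p-p_{i_\nu}\|\}\big)_{\nu\in[N]}.$$

At most one coordinate is nonzero at any point, and each coordinate is $1$-Lipschitz. If $p$ and $p'$ have different nonzero coordinates $\nu$ and $\nu'$, then

$$\|\beta(p)-\beta(p')\|\le2\rho-\|p-p_{i_\nu}\|-\|p'-p_{i_{\nu'}}\|\le\|p-p'\|.$$

Thus $\beta$ is $1$-Lipschitz, and $q_i=(p_i,\beta(p_i),0)$ is a copy of $\mathbf p$. Lemma D.1 with $\beta_i=\beta(p_i)$ gives $\mathcal C_\kappa(\mathbf q)\ge3kN/8$. This is a constant fraction of the term $(m,r)$ of $\Phi_\kappa(\mathbf p)$. ∎

### D.3 PROOF OF PROPOSITION 6.2

*Proof.* We treat each range $[m,2m]$ separately, where $m\le n/2$ is a power of two. The prefix sums of $h_j(p_m)$ and $h_j(p_{2m})$ are maintained exactly, with $\mathcal O(m)$ calls.

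**Interpolation.** Bisect $[m,2m]$ recursively as long as the current length $t$ satisfies $t\ge2$ and $t/n\ge\delta$. For each bisected interval $I=[a,b]$, put

$$d_j^I=h_j(p_{(a+b)/2})-\tfrac12\big(h_j(p_a)+h_j(p_b)\big).$$

For a stage $i$, choose a leaf interval containing it, and let $w$ be the point of $\mathbf p$ at the nearer endpoint of that leaf. Then $\|w-z_i^*\|\le(C_0+1)\delta$.

By successive linear interpolation, $h_j(w)$ equals a convex combination of $h_j(p_m)$ and $h_j(p_{2m})$ plus $\sum_I\alpha_Id_j^I$. The sum ranges over the at most $\log_2n$ ancestors of the leaf, all of which contain $i$. The coefficient $\alpha_I\in[0,1]$ is the value of the hat function of $I$ at that endpoint.

**Variance.** Let $I=[a,b]$ be a bisected interval of length $t$, and put $r=t/n\ge\delta$. In the tube, $\|z_a^*-z_b^*\|=\mathcal O(r)$. Replacing $(p_a,p_b)$ by $(z_a^*,z_b^*)$ changes $\langle h_j(p_b)-h_j(p_a),p_b-p_a\rangle$ by $\mathcal O(\kappa r\delta)$. Lemmas D.2 and A.2(iii) therefore give

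$$\sum_{j\le b}\|d_j^I\|^2\le V_t:=C(\kappa tr+m\kappa^2r\delta)$$

for an absolute constant $C$.

For each $I$, sample every $j\le b$ independently with probability

$$\theta=\min\left\{1,\frac{32V_t\log_2n}{m^2\delta^2}\right\},$$

and give it weight $1/\theta$. The resulting estimate of $\frac1i\sum_{j\le i}d_j^I$ is unbiased and uses only components that have arrived. It is exact if $\theta=1$, and otherwise has variance at most $V_t/(\theta m^2)$. Independence across intervals gives an estimate of $F_i(w)$ with mean squared error at most $\delta^2/32$.

**Cost.** The $m/t$ intervals of length $t$ have total expected cost

$$\mathcal O(m^2\theta/t)=\tilde{\mathcal O}\left(\min\Big\{\frac{m^2}t,\frac{\kappa tK^2}n\Big\}+\frac{m\kappa^2K}n\right)=\tilde{\mathcal O}\big(\sqrt{n\kappa}\,K+\kappa^2K\big).$$

Now apply Lemma B.1 with smoothness $3\kappa$ and a small absolute $c$. That lemma does not require $w\in\mathcal Z$. After $\mathcal O(\kappa^2)$ steps, the mean squared error is at most $\delta^2/4$.

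We recompute at the start of each range and whenever $i-\mathrm{prev}>\delta i/24$. By Lemma A.2(iii), the drift in between is at most $\delta/2$, so all outputs are accurate. There are $\mathcal O(K)$ recomputations per range. Summing over ranges and lengths proves the upper bound.

Finally, let $K=n$ and $\kappa=n^{1/3}$. For $m=n/2$ and $r=n^{-5/6}$, the packing number is $\Omega(n^{5/6})$ and the second factor in (2) equals $n/2$. Theorem 6.1 then supplies a copy of local complexity $\Omega(n^{11/6})$. ∎

## E PROOF OF COROLLARY 7.1

*Proof.* By Theorem 5.3, it suffices to bound $\mathcal N_m(\mathbf z^*,r)\min\{m,(\kappa Kr)^2\}$ for all $m$ and $r$.

**(a).** We combine (3) with $\min\{m,(\kappa Kr)^2\}\le\sqrt m\,\kappa Kr$. The product is at most $\min\{m^2,m+\sqrt m\,\kappa K\}$.

**(b).** Saddle points of $W_m$ at distance at least $r$ have indices at least $(mr)^{1/\alpha}$ apart. Hence $\mathcal N_m\le1+m(mr)^{-1/\alpha}$. Since

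$$\min\{m,(\kappa Kr)^2\}\le m^{1-1/(2\alpha)}(\kappa Kr)^{1/\alpha},$$

the product is at most $m+m^{2-3/(2\alpha)}(\kappa K)^{1/\alpha}$. This is nondecreasing in $m$ for $\alpha\ge3/4$.

**(c).** Let $s=i\bmod P$ and $R_s=\sum_{j\le s}(h_j-F_P)$. Periodicity gives $F_i=F_P+R_s/i$. On $\mathcal Z$, we have $\|R_s\|\le2P$ and $\|R_s-R_{s'}\|\le2|s-s'|$. For $i,i'\in W_m$, Lemma A.2(ii) yields

$$\|z_i^*-z_{i'}^*\|\le\frac{2|s-s'|}m+\frac{2P|i-i'|}{m^2}.$$

Map stage $i$ to the point $(2s/m,\,2P(i-m)/m^2)\in[0,2P/m)^2$. A half-open square of side $r/2$ contains at most one stage of an $r$-separated family. Thus $\mathcal N_m\le(1+4P/(mr))^2$. Together with (a), the product is

$$\mathcal O\Big(m+\min\Big\{\frac{(P\kappa K)^2}{m^2},\ \sqrt m\,\kappa K\Big\}\Big)=\mathcal O\big(n+P^{2/5}(\kappa K)^{6/5}\big),$$

where the last step uses $\min\{A,B\}\le A^{1/5}B^{4/5}$. ∎
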